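# Universal rates of convergence for the reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reach of a set is the distance up to which nearest points on it are unique. Cholaquidis, Fraiman and Moreno conjectured that every consistent estimator of the reach is slower than any prescribed rate on some set of positive reach. We prove this, along a subsequence of sample sizes, and find how much smoothness restores a rate. Consider noiseless iid samples from an arbitrary density whose support is a closed connected $m$-dimensional manifold in the Denjoy–Carleman class with weights $a_1\cdots a_k$, where $a_k/k$ is non-decreasing. Some estimator attains the rate $\beta_n\to0$ at every such distribution if and only if
$$\log(1/\beta_n)=o(n^{1/m})\qquad\text{and}\qquad\liminf_{n\to\infty}\sum_{\log(1/\beta_n)<k\le n^{1/m}}\frac1{a_k}>0 .$$
So a rate exists exactly when the class is quasianalytic, and for real-analytic manifolds the attainable rates are exactly those of the form $\exp(-o(n^{1/m}))$. We also show that no rate is valid for all uniform distributions on $\mathcal C^2$ domains in $\mathbb R^d$, $d\ge2$, so standardness does not provide one.

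## 1 Introduction

The reach of a compact set $M\subset\mathbb R^d$, introduced by Federer [12], controls both the curvature of $M$ and how close its separate parts come to each other. Many procedures in set estimation and manifold learning assume that it is positive and use its value for tuning. This leads to the problem of estimating it from an iid sample $\mathcal X_n=\{X_1,\dots,X_n\}$ whose distribution has support $M$.

Most results concern closed $m$-dimensional manifolds and densities bounded away from zero. The first minimax bounds are in [2], and they were improved in [4]. For manifolds of class $\mathcal C^k$, $k\geq3$, the rate $(\log n/n)^{(k-2)/m}$ is obtained in [1], and it is optimal up to the logarithm. For general compact sets, [10] gives a rate when a bound on the Hausdorff distance between $\mathcal X_n$ and $M$ is known and $M$ satisfies a further regularity condition.

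Cholaquidis, Fraiman and Moreno [9] take another point of view. They fix the distribution, assume as little as possible about it, and let $n$ grow. They state a rate close to $(\log n/n)^{1/(3d)}$ for standard sets. In their concluding remarks they conjecture that no rate holds in general: given a consistent estimator and a sequence $\beta_n\to0$, the convergence should be slower than $\beta_n$ on some set of positive reach. We read this as saying that the error is not $O(\beta_n)$.

Minimax lower bounds do not answer this question. For instance, Proposition 2.9 in [2] shows that the minimax risk does not tend to zero without a bound on third derivatives, but the unfavourable manifold changes with $n$. The conjecture asks for one fixed set.

We prove the conjecture and determine, for closed manifolds with arbitrary densities, where it stops being true. Infinite differentiability does not give a rate, and neither does Gevrey regularity of any order larger than one. In the scale of Denjoy–Carleman classes the threshold is quasianalyticity, and on each class we identify all the attainable rates. The transition is abrupt. If the $k$-th derivatives grow at most like $(k\log k)^k$, every rate $\exp(-n^{1/m-c})$, $0<c<1/m$, is attainable. If they may grow like $(k\log^{\theta}k)^k$ with $\theta>1$, no rate is.

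Several tools are borrowed. Randomizing over infinitely many scales to obtain a slow rate at one fixed distribution is classical in density estimation; see [6, 11]. The truncated series in our criterion comes from the work of Bang [3] on zeros of quasianalytic functions of one variable. It defines the Bang degree in [17], where Taylor expansion and a Remez inequality are combined with Bang's lemma, as in our upper bound. The cutoff functions in the lower bound adapt the repeated convolutions of [13, Section 1.3]. The main additional difficulty is that a quasianalytic perturbation has no compact support, so it moves the observations, which carry no noise. We conceal it behind a random trigonometric polynomial, using a bound for interpolation at random points.

Section 2 contains the definitions and a family of sets whose reach is explicit. Section 3 gives the estimator and its rates, Section 4 the lower bounds, and Section 5 some examples. The two longer proofs are in the Appendix.

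## 2 Definitions and a geometric lemma

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B(x,\varepsilon)$ and $\mathring{\mathcal B}(x,\varepsilon)$ for closed and open balls, $d_H$ for the Hausdorff distance and $|E|$ for Lebesgue measure. The positive constants $c,C$ do not depend on the sample size and may change from line to line. A function on $\mathbb R^m$ is called *even* if it is even in each variable.

**Definition 1.** The reach of a compact set $M$ is the supremum of the $r\ge0$ such that every point at distance less than $r$ from $M$ has a unique nearest point in $M$.

An estimator is a sequence of measurable functions $\hat r_n(X_1,\dots,X_n)$ with values in $[0,\infty]$. The $X_i$ are iid with law $P$, the support of $P$ is $M$, and $r_0=\operatorname{reach}(M)$. Throughout, $\beta_n\in(0,1)$ and $\beta_n\to0$.

**Definition 2.** The sequence $\beta_n$ is a *universal rate* on a family $\mathcal P$ if some estimator satisfies $|\hat r_n-r_0|=O_P(\beta_n)$ for every $P\in\mathcal P$. No uniformity in $P$ is required.

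Fix $1\le m<d$ and a sequence $a=(a_k)_{k\ge1}$ such that
$$a_1=1\qquad\text{and}\qquad \mu_k:=a_k/k\ \text{ is non-decreasing}.$$
Put $W_0=1$ and $W_k=a_1\cdots a_k\ge k!$. A smooth map $\phi$ belongs to the Denjoy–Carleman class $\mathcal C^a$ if, on each compact set, $\|D^k\phi\|\le A^{k+1}W_k$ for some $A$ and all $k\geq0$. This class contains the analytic maps, is closed under composition, and satisfies the inverse and implicit function theorems [5, 14]. By the Denjoy–Carleman theorem it is quasianalytic, meaning that its members are determined locally by their Taylor series, if and only if $\sum_k1/a_k=\infty$.

**Definition 3.** We denote by $\mathcal M^a$ the family of compact connected $m$-dimensional submanifolds of $\mathbb R^d$ without boundary that are locally, after a rigid motion, graphs of $\mathcal C^a$ maps. We denote by $\mathcal P^a$ the family of distributions whose support $M$ belongs to $\mathcal M^a$ and that have a density with respect to the volume measure of $M$.

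The lower bounds use the following convex bodies. Write the points of the unit sphere $S^m\subset\mathbb R^{m+1}$ as $u=(x,u_{m+1})$, with $x\in\mathbb R^m$. For $g\in\mathcal C^2(\mathbb R^m)$ let
$$h_g(u)=4+u_{m+1}^2-u_1^2+g(x),$$
and let $H_g$ be its positively homogeneous extension of degree one. For a unit vector $v=(y,v_{m+1})$ orthogonal to $u$, put $R_g(u,v)=D^2H_g(u)[v,v]$. This equals $h_g(u)$ plus the second derivative at $0$ of $t\mapsto h_g(u\cos t+v\sin t)$. Therefore
$$R_g(u,v)=1+\|x\|^2+x_1^2+2(1-y_1^2)+2v_{m+1}^2+\Big(D^2g(x)[y,y]-\langle\nabla g(x),x\rangle+g(x)\Big).\tag{1}$$

**Lemma 1.**

(a) *Assume that $r=\min R_g>0$. Then $h_g$ is the support function of a convex body $\Omega_g$ with $\mathcal C^2$ boundary, and $\nabla H_g:S^m\to\partial\Omega_g$ is a diffeomorphism. The set $\partial\Omega_g$ has reach $r$. So does $\mathcal B\setminus\operatorname{int}(\Omega_g)$, for any closed ball $\mathcal B\subset\mathbb R^{m+1}$ containing $\Omega_g$ in its interior.*

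(b) *There is $\varepsilon_0=\varepsilon_0(m)>0$ such that, if $g$ is smooth and even and its partial derivatives of orders $0$ to $4$ are bounded by $\varepsilon_0$, then*
$$\min R_g=1+\Lambda g>0,\qquad\text{where }\ \Lambda g:=g(0)+\partial_1^2g(0).$$

*Proof.* (a) The first assertion is standard [18, Section 2.5], and the rest is a form of Blaschke's rolling theorem. The function $H_g-r\|\cdot\|$ is convex, so $\Omega_g=\Omega'+\mathcal B(0,r)$ for a compact convex set $\Omega'$. Let $z\in\operatorname{int}(\Omega_g)$ be at distance less than $r$ from $\partial\Omega_g$. Then $z\notin\Omega'$, so $z=z'+tu$, where $z'$ is the projection of $z$ on $\Omega'$, $\|u\|=1$ and $0<t<r$. Since $\mathcal B(z',r)\subset\Omega_g$, the ball $\mathcal B(z,r-t)$ meets $\partial\Omega_g$ exactly at $z'+ru$. Points outside a convex body have a unique projection on it. Hence both reaches are at least $r$.

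Conversely, suppose that one of the two reaches exceeds $r'$. By [12, Theorem 4.8], each point of $\partial\Omega_g$ lies in a ball of radius $r'$ contained in $\Omega_g$. The difference between $H_g$ and the support function of this ball is non-negative and vanishes at the common outer normal. Its Hessian there is non-negative, which gives $R_g\ge r'$.

(b) The derivatives of odd order of $g$ vanish at $0$, the matrix $D^2g(0)$ is diagonal, and $\sum_{i\ge2}y_i^2\le1-y_1^2$. So the last bracket in (1) differs from $\Lambda g$ by at most $C\varepsilon_0(\|x\|^2+1-y_1^2)$. For small $\varepsilon_0$ the minimum is attained at $u=e_{m+1}$, $v=e_1$. ∎

The reach of a subset of $\mathbb R^{m+1}$ does not change when it is regarded as a subset of $\mathbb R^d$.

## 3 Attainable rates

For an integer $A\ge1$, let $\mathcal M_A$ consist of the $M\in\mathcal M^a$ with the following property. For every $p\in M$, and every $m$-dimensional subspace $T$ whose orthogonal projector is within $1/2$ of that of $T_pM$, there is a map $\phi:T\cap\mathring{\mathcal B}(0,1/A)\to T^\perp$ such that
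$$M\cap\mathring{\mathcal B}(p,1/A)\subset p+\operatorname{graph}\phi\subset M,\qquad \|D^k\phi\|\le A^kW_k\quad(k\ge1).\tag{2}$$
These families increase with $A$, and their union is $\mathcal M^a$. Indeed, for fixed $M$ the pairs $(p,T)$ form a compact set. Near each pair, the implicit function theorem shows that $\phi$ is of class $\mathcal C^a$ jointly in its argument and in $(p,T)$.

For each non-empty $\mathcal M_A$, fix a sequence $(M_{A,i})_{i\geq1}$ that is dense in it for $d_H$. Let $\hat M_n$ be the first $M_{A,i}$, in the lexicographic order of $(A,i)$, that passes within $e^{-n^2}$ of every sample point. Define
$$\hat r_n^{\,*}=\operatorname{reach}(\hat M_n),$$
and put $\hat r_n^{\,*}=1$ if there is no such manifold. This estimator depends only on $a$, $m$ and $d$.

From now on we write $N=n^{1/m}$ and $\ell_n=\log(1/\beta_n)$. The condition on the rate is
$$\ell_n=o(N)\qquad\text{and}\qquad\liminf_{n\to\infty}\ \sum_{\ell_n<k\le N}\frac1{a_k}>0.\tag{3}$$

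**Theorem 1.** *Assume (3). For every $P\in\mathcal P^a$, with probability one, $|\hat r_n^{\,*}-r_0|\le\beta_n$ for all $n$ large enough.*

The proof is given in the Appendix.

## 4 Non-attainability

We say that an estimator *misses* $\beta_n$ at $P$ if there is a deterministic sequence $n_1<n_2<\cdots$ such that, with probability one,
$$|\hat r_{n_j}-r_0|>\beta_{n_j}^{2/3}\qquad\text{for all }j\text{ large enough}.$$
In that case the error is not $O(\beta_n)$ in probability, almost surely or in mean. Our main result is the converse of Theorem 1.

**Theorem 2.** *Assume that (3) fails. Then every estimator misses $\beta_n$ at some $P\in\mathcal P^a$. One can take $P$ to have a $\mathcal C^\infty$ density on the boundary of a convex body of $\mathbb R^{m+1}$.*

The proof is also in the Appendix. If $\sum_k1/a_k$ converges, (3) fails for every $\beta_n$. If it diverges, (3) holds when $\ell_n$ grows slowly enough. This gives the following characterization.

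**Corollary 1.** *A sequence $\beta_n$ is a universal rate on $\mathcal P^a$ if and only if it satisfies (3). In particular, $\mathcal P^a$ has a universal rate if and only if $\mathcal C^a$ is quasianalytic.*

The densities in Theorem 2 have zeros. With only two derivatives, the conjecture holds even for uniform distributions.

**Theorem 3.** *Let $d\ge2$. For every $\beta_n\to0$ and every estimator, there is a compact connected domain $M\subset\mathcal B(0,7)\subset\mathbb R^d$, with $\mathcal C^2$ boundary and reach in $[6/7,1]$, such that the estimator misses $\beta_n$ at the uniform distribution on $M$.*

Both theorems are proved by drawing $P$ at random and using the next lemma.

**Lemma 2.**

(a) *Let $t$ be uniform on $[0,1]$. Suppose that the conditional law of $Y$ given $t$ is always within $\varepsilon$ of one fixed law in total variation. Then $\mathbb P(|F(Y)-t|\le\eta)\le2\eta+\varepsilon$ for every measurable $F$.*

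(b) *Let $P$ be random and, given $P$, let the $X_i$ be iid with law $P$. If $\sum_j\mathbb P(|\hat r_{n_j}-r_0|\le\beta_{n_j}^{2/3})<\infty$, then the estimator misses $\beta_n$ at almost every $P$.*

*Proof.* In (a), the probability is at most $2\eta$ when $Y$ has the fixed law and is independent of $t$. Part (b) follows from the Borel–Cantelli lemma and Fubini's theorem. ∎

*Proof of Theorem 3.* Take $m=d-1$. Let $\xi$ be a smooth compactly supported function on $\mathbb R$ with $\xi(s)=-s^2/2$ near $0$ and $|\xi''|\le1$. Choose an increasing sequence $n_j$ with $\gamma_j:=\beta_{n_j}^{1/2}\le8^{-j}$, and put $s_j=2^{-j}/n_j$. For independent uniform variables $t_j\in[0,1]$ define
$$g(x)=\sum_{j\geq1}t_j\gamma_js_j^2\,\xi(x_1/s_j),\qquad\Delta=\sum_{j\geq1}t_j\gamma_j\le\frac17 .$$
This is a $\mathcal C^2$ function of $x_1$, with $g(0)=0$, $g''(0)=-\Delta$ and $|g''|\le\Delta$. Since $(g-x_1g')'=-x_1g''$, we have $|g-x_1g'|\le\Delta x_1^2/2$. By (1), $\min R_g=1-\Delta$. As $h_g<6$, Lemma 1 shows that $M=\mathcal B(0,7)\setminus\operatorname{int}(\Omega_g)$ has reach $1-\Delta$.

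Fix $j$ and condition on the $t_i$ with $i\ne j$. Replacing $t_j$ by $0$ changes $h_g$ by at most $Cs_j^2$. It therefore changes $\Omega_g$ by a set of volume at most $Cs_j^2$, and the law of $n_j$ uniform observations by at most $Cn_js_j^2\le C4^{-j}$ in total variation. The reach is an affine function of $t_j$ with slope $-\gamma_j$. By Lemma 2(a),
$$\mathbb P\big(|\hat r_{n_j}-r_0|\le\beta_{n_j}^{2/3}\big)\le2\beta_{n_j}^{1/6}+C4^{-j}\le C2^{-j},$$
and Lemma 2(b) applies. ∎

**Remark 1.** The distributions in Theorem 3 are standard with a common constant: $P(\mathcal B(z,\varepsilon))\ge|\mathcal B(z,\varepsilon)|/(3|\mathcal B(0,7)|)$ for all $z\in M$ and all small $\varepsilon$. So the upper bounds in Theorem 2 and Corollary 1 of [9] cannot hold as stated. The proof there checks the inequality $d_M(x,y)\le2r\arcsin(\|x-y\|/2r)$, where $d_M$ is the geodesic distance, only for pairs that are far apart. The right-hand side decreases with $r$, so for close pairs the inequality with $r>r_0$ does not follow from the one with $r_0$.

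**Remark 2.** Theorem 1 does not extend to domains with analytic boundary. With the notation of the last proof, let $r_j=1-\sum_{i\le j}t_i\gamma_i$. Give weight $4^{-j}/n_j$ to the uniform law on $\{r_j\le\|z\|\le2\}$ for $j\ge1$, and the remaining weight to the uniform law on $\{1\le\|z\|\le2\}$. The support is a spherical shell of reach $1-\Delta$, and $t_j$ affects a mass of at most $2\cdot4^{-j}/n_j$. By Lemma 2, there is no universal rate for arbitrary densities on shells.

## 5 Examples

### 5.1 Analytic manifolds

For $a_k=k$, the second part of (3) follows from the first. So $\beta_n$ is a universal rate if and only if $\log(1/\beta_n)=o(n^{1/m})$. The rate $\exp(-n^{1/m}/\log\log n)$ is attained for every density, while $\exp(-cn^{1/m})$ is not universal for any $c>0$.

### 5.2 Logarithmic classes

Let $a_k=k(1+\log k)^\theta$. When $\ell_n\le N$, the sum in (3) equals $\int_{\log\ell_n}^{\log N}(1+s)^{-\theta}\,ds+o(1)$. Corollary 1 gives the following conditions, in which the inequalities are required for some $c>0$ and all large $n$.

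| Exponent | $\beta_n$ is a universal rate if and only if |
|---|---|
| $\theta=0$ | $\log(1/\beta_n)=o(n^{1/m})$ |
| $0<\theta<1$ | $\log(1/\beta_n)\le n^{1/m}\exp(-c(\log n)^\theta)$ |
| $\theta=1$ | $\log(1/\beta_n)\le n^{1/m-c}$ |
| $\theta>1$ | never |

The Gevrey classes $a_k=k^s$, $s>1$, have no universal rate either.

## 6 Concluding remarks

The conjecture in [9] holds for uniform distributions on $\mathcal C^2$ domains, and for smooth densities on convex hypersurfaces of any non-quasianalytic class $\mathcal C^a$. On closed connected manifolds of a fixed quasianalytic class it fails, and (3) describes all the rates that can be attained.

The estimator $\hat r_n^{\,*}$ serves to show that the lower bound is exact. It uses noiseless data and knowledge of the class, and it is not a practical algorithm. The sample size from which its bound holds depends on $P$.

## Appendix

### A.1 Proof of Theorem 1

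We need Bang's lemma [3] (see also [17, Lemma 2.1]). We include its proof because we use it in several variables.

**Lemma 3.** *Let $g$ be smooth on an open convex set, with $\|D^kg\|\le A^kW_k$ for $k\ge1$. Put*
$$J_g(x)=\sup_{k\ge0}\frac{\|D^kg(x)\|}{(eA)^kW_k}.$$
*Let $0\le L<q$ be integers. If $J_g(x)\le e^{-q}$ and $eA\|x-y\|\le\sum_{L<k\le q}1/a_k$, then $J_g(y)\le e^{-L}$.*

*Proof.* By subdividing the segment from $x$ to $y$, we may assume that $L=q-1$. Put $t=\|x-y\|$, so that $eAa_qt\le1$. For $k<q$, expand $D^kg$ at $x$ with a remainder involving $D^qg$. Use $A^qW_q=e^{-q}(eA)^qW_q$, and $W_{k+i}\le W_ka_q^i$ for $k+i\leq q$. This gives
$$\|D^kg(y)\|\le e^{-q}(eA)^kW_k\sum_{i=0}^{q-k}\frac{(eAa_qt)^i}{i!}\le e^{1-q}(eA)^kW_k .$$
For $k\ge q$ the same bound follows from the hypothesis. ∎

Fix $P\in\mathcal P^a$ and $A$ with $M\in\mathcal M_A$. Some $M_{A,i}$ is within $e^{-n^2}$ of $M$, so $\hat M_n\in\mathcal M_A$ for all $n$. Since $M$ is the support of $P$, almost surely
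$$\sup_{z\in M}d(z,\hat M_n)\le d_H(\mathcal X_n,M)+e^{-n^2}\to0.\tag{4}$$
Let $\sigma\in(0,1)$ be smaller than the lower limit in (3), and put $\rho=\sigma/(9A^2)$.

**Step 1: a common chart.** Fix $p\in M$, let $T=T_pM$, and choose $p_n\in\hat M_n$ with $p_n\to p$. By (2),
$$d(z-p_n,T_{p_n}\hat M_n)\le C\|z-p_n\|^2\qquad\text{for }z\in\hat M_n\cap\mathring{\mathcal B}(p_n,1/A).$$
By (4), every limit point $T'$ of these tangent spaces satisfies $d(z-p,T')\le C\|z-p\|^2$ for $z\in M$ near $p$. Hence $T'=T$, and for large $n$ we can apply (2) to $\hat M_n$ at $(p_n,T)$.

Identify $T$ with $\mathbb R^m$. After a translation, $M$ and $\hat M_n$ are parametrized near $p$ by
$$\psi(x)=p+x+\phi(x),\qquad\psi_n(x)=p+x+\phi_n(x),\qquad\|x\|<1/(2A),$$
where $\phi$ and $\phi_n$ satisfy the bounds in (2). Let $g$ be any coordinate of $(\phi_n-\phi)/2$. Then $\|D^kg\|\le A^kW_k$ for $k\ge1$.

Call $x\in\mathring{\mathcal B}(0,\rho)$ a *design point* if $\psi(x)\in\mathcal X_n$. In that case $\|\psi(x)-p\|\le2/(9A)$, so a point of $\hat M_n$ within $e^{-n^2}$ of $\psi(x)$ lies in the image of $\psi_n$. Therefore
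$$|g(x)|\le(1+A)e^{-n^2}\quad\text{at every design point}.\tag{5}$$

**Step 2: design points control polynomials.** The set $\psi(\mathring{\mathcal B}(0,\rho))$ has positive probability. So the density of $P$ in this chart is bounded away from zero on some set $E\subset\mathring{\mathcal B}(0,\rho)$ of positive measure. Let $x_0\in E$ be a Lebesgue density point of $E$. For $q\ge1$ put
$$Q_q=x_0+[-s_q,s_q]^m,\qquad s_q=\frac{\varepsilon}{A\mu_{2q}} .$$
Here $\varepsilon\in(0,1)$ is fixed, and so small that all these cubes lie in $\mathring{\mathcal B}(0,\rho)$ and satisfy $|E\cap Q_q|\ge\frac34|Q_q|$. Step 3 imposes one more upper bound on $\varepsilon$, depending only on $m$.

We use two published results.

* The net theorem [7]: for a suitably measurable class of sets with VC dimension at most $V$, a sample of size at least $CV$ meets every member of probability at least $1/4$, except with probability $e^{-V}$. The constant $C$ is absolute.
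* The Remez inequality [8]: if $f$ is a polynomial of degree at most $K$, $Q\subset\mathbb R^m$ is a convex body and $E'\subset Q$ is measurable, then $\sup_Q|f|\le(4m|Q|/|E'|)^K\sup_{E'}|f|$.

The sets $\{f^2>t^2\}$ with $\deg f<2q$ have VC dimension at most $V=(4q)^m$. The law $P$ is a mixture in which the image of the uniform law on $E\cap Q_q$ has weight at least $c\mu_{2q}^{-m}$. Consider the first $\lceil(a_{2q}/c_1)^m\rceil$ observations, where $c_1\in(0,1]$ is a small constant. The number that come from this component is binomial with mean at least $c(2q/c_1)^m$. For $c_1$ small enough, it exceeds the size required by the net theorem except with probability $e^{-V}$. A subset of $Q_q$ with at least half its volume has probability at least $1/4$ under this component.

The failure probabilities are summable in $q$. Put
$$q_n=\max\{q:\ a_{2q}\le c_1N\},$$
which tends to infinity. Almost surely, for large $n$ and $q=q_n$, every polynomial $f$ of degree less than $2q$ that is bounded by $t$ at the design points in $Q_q$ is bounded by $t$ on half of $Q_q$. The Remez inequality then gives
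$$\sup_{Q_q}|f|\le(8m)^{2q}\,t.\tag{6}$$

**Step 3: flatness at $x_0$.** Write $q=q_n$, $K=2q$, $s=s_q$ and $\tau=(As)^K\mu_1\cdots\mu_K$. As $K\mu_K=a_K\le n$, we have $\tau\ge(\varepsilon/\mu_K)^K\ge(\varepsilon/e)^n$. By (5), $|g|\le\tau$ at the design points for large $n$.

Let $f$ be the Taylor polynomial of $g$ of degree $K-1$ at $x_0$. Then $|g-f|\le m^{K/2}\tau$ on $Q_q$, and (6) gives $\sup_{Q_q}|f|\le C^K\tau$.

The coefficients of a polynomial of degree at most $K$ in one variable are bounded by $3^K$ times its supremum on $[-1,1]$. Apply this on lines through $x_0$ and polarize. We obtain a constant $C_1=C_1(m)$ such that, for $k\le q$,
$$\|D^kg(x_0)\|\le C_1^K\,k!\,s^{-k}\tau\le C_1^K(As\mu_K)^{K-k}A^kW_k\le(C_1^2\varepsilon)^qA^kW_k .$$
We require $\varepsilon\le1/(eC_1^2)$. The terms of $J_g(x_0)$ with $k>q$ are at most $e^{-k}$, so $J_g(x_0)\le e^{-q_n}$.

**Step 4: propagation.** Let $L_n=\lceil2\ell_n\rceil$. We claim that, for large $n$,
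$$\sum_{L_n<k\le q_n}\frac1{a_k}\ge\sigma.\tag{7}$$
If $\mu_k$ is bounded, then $q_n\ge cN$, and the sum tends to infinity because $\ell_n=o(N)$.

If $\mu_k\to\infty$, then $\sum_{t<k\le\lambda t}1/a_k\to0$ as $t\to\infty$, for each fixed $\lambda$. Fix $\delta\in(0,1)$. The ranges $(\ell_n,L_n]$, $(q_n,2q_n+2]$ and $(\delta N,N]$ contribute $o(1)$ to the sum in (3). On the range $(2q_n+2,\delta N]$ we have $a_k>c_1N$, so it contributes at most $\delta/c_1$. Taking $\delta$ small proves (7).

Since $3\rho\le\sigma/(eA)$, Lemma 3 gives $J_g\le e^{-L_n}\le\beta_n^2$ on $\mathcal B(0,2\rho)$. Thus, almost surely, for large $n$,
$$\|\psi_n-\psi\|_{\mathcal C^2(\mathcal B(0,2\rho))}\le C\beta_n^2.\tag{8}$$

**Step 5: the reach.** Cover $M$ by finitely many sets $\psi(\mathring{\mathcal B}(0,\rho))$. Let $\pi$ be the projection on $M$, which is smooth near $M$. By (8), the map $\theta_n=\psi^{-1}\circ\pi\circ\psi_n$ is within $C\beta_n^2$ of the identity in $\mathcal C^2(\mathcal B(0,2\rho))$. For large $n$ it is injective and its image contains $\mathcal B(0,\rho)$.

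For $z\in\psi(\mathring{\mathcal B}(0,\rho))$ put $F_n(z)=\psi_n\circ\theta_n^{-1}\circ\psi^{-1}(z)$. This is the only point of $\hat M_n\cap\mathcal B(z,\rho)$ whose projection is $z$, so the definitions in different charts agree. We obtain a local diffeomorphism $F_n:M\to\hat M_n$ that is within $C\beta_n^2$ of the inclusion in $\mathcal C^2$. It is onto, because $M$ is compact and $\hat M_n$ is connected.

Take a fixed smooth cutoff $\zeta$, equal to one on $M$ and supported where $\pi$ is smooth. The map
$$\Phi_n(z)=z+\zeta(z)\big(F_n(\pi z)-\pi z\big)$$
is a diffeomorphism of $\mathbb R^d$ within $C\beta_n^2$ of the identity in $\mathcal C^2$, and $\Phi_n(M)=\hat M_n$. By [12, Theorem 4.19], a diffeomorphism $\Phi$ of $\mathbb R^d$ satisfies
$$\frac1{\operatorname{reach}(\Phi(M))}\le\Big(\frac{\operatorname{Lip}\Phi}{\operatorname{reach}(M)}+\operatorname{Lip}D\Phi\Big)\big(\operatorname{Lip}\Phi^{-1}\big)^2 .$$
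Apply this to $\Phi_n$ and to its inverse. As $0<r_0<\infty$, we get $|\hat r_n^{\,*}-r_0|\le C\beta_n^2\le\beta_n$ for large $n$. ∎

### A.2 Proof of Theorem 2

At each of a sequence of sample sizes we change the reach with a cutoff function that is exponentially small at the observed points. Its values and gradients there will also be those of a very small trigonometric polynomial. A random polynomial of larger amplitude then conceals them.

The degree of a trigonometric polynomial means its largest degree in any one variable. We use Bernstein's inequality $\|\partial^\alpha w\|_\infty\le K^{|\alpha|}\|w\|_\infty$ for polynomials of degree at most $K$.

**Lemma 4.** *For every $B\ge1$ there are $C_0\geq1$ and a sequence $\eta_n\to0$, depending only on $m$ and $B$, with the following property. Let $V_n$ be the space of even real trigonometric polynomials of degree at most $C_0N$. Let $z_1,\dots,z_n$ be iid on the torus $[-\pi,\pi)^m$, with density at most $B$ with respect to the uniform law. With probability at least $1-\eta_n$, any values and gradients of norm at most one, prescribed at $z_1,\dots,z_n$, are taken by some $w\in V_n$ with $\|w\|_\infty\le\exp(N^{4/5})$.*

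*Proof.* By rejection sampling, the $z_i$ can be realized among $\lceil2Bn\rceil$ iid uniform points, except on an event whose probability tends to zero and depends only on $n$ and $B$. So it is enough to treat uniform points and to obtain degree $CN$ and norm $\exp(CN^{3/4}\log n)$. In this proof the torus has total measure one.

*A polynomial that vanishes at given points.* Let $K=\lceil2N\rceil$. The real trigonometric polynomials of degree at most $K$ form a subspace of $L^2$ of dimension $D=(2K+1)^m\ge4n$. Its reproducing kernels $e_z$ are translates of each other, and $\|e_z\|_{L^2}^2=D$. For a finite set $S$, take an orthonormal basis $(f_l)$ of the span of $\{e_z:z\in S\}$ and put
$$\Gamma_S(x)=1-\frac1D\sum_lf_l(x)^2 .$$
The sum is the squared norm of the projection of $e_x$ on that span. Hence $0\le\Gamma_S\le1$ and $\Gamma_S=0$ on $S$. The degree of $\Gamma_S$ is at most $2K$.

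*It is large somewhere in each small cube.* Let $S$ consist of $n-1$ iid uniform points. Divide the torus into $\lceil N^{1/4}\rceil^m$ equal cubes $Q$, and put $Y_Q=\int_Q\sum_lf_l^2$. Translation invariance gives $\mathbb EY_Q\le n|Q|$. Adding a point to $S$ adds at most one basis function, so it increases $Y_Q$ by an amount in $[0,1]$. Replacing a point therefore changes $Y_Q$ by at most one. The bounded differences inequality [16] gives
$$\mathbb P(Y_Q>2n|Q|)\le e^{-2n|Q|^2}\le e^{-c\sqrt n}.$$
So, except with probability $Cn^{1/4}e^{-c\sqrt n}$, each cube contains a point $x_Q$ with $\Gamma_S(x_Q)\ge1-2n/D\ge1/2$.

*It is rarely very small.* We use Cartan's estimate [15, Chapter I, Theorem 11] in the following form. If $F$ is entire, $F(0)=1$ and $0<\eta<1/2$, then
$$\log|F|\ge-C\log(1/\eta)\,\log\max_{|\zeta|\le2e}|F(\zeta)|$$
on $[0,1]$, outside a set of length at most $\eta$.

Let $R\le CN^{-1/4}$ be the diameter of the cubes. For a unit vector $v$, put $F(\zeta)=\Gamma_S(x_Q+\zeta Rv)/\Gamma_S(x_Q)$. This function has exponential type at most $CKR\le CN^{3/4}$ and is bounded by $2$ on the real line. So $\log|F|\le CN^{3/4}$ for $|\zeta|\le2e$. Take $\eta=n^{-2}$, integrate in polar coordinates around each $x_Q$, and sum over the cubes. We find that
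$$\Gamma_S\ge\lambda_n:=\exp(-CN^{3/4}\log n)$$
outside a set of measure $Cn^{-2}$.

*Interpolation.* Let $S_i=\{z_l:l\ne i\}$, and let $\sigma$ range over the $2^m$ sign changes of the coordinates. Each $\sigma z_i$ is uniform and independent of $S_i$. By a union bound, with probability tending to one,
$$\Gamma_{S_i}(\sigma z_i)\ge\lambda_n\quad\text{and}\quad|\sin z_{i,s}|\ge n^{-2}$$
for all $i$, all $\sigma$ and all coordinates $s$.

The polynomial $P_i(x)=\prod_\sigma\Gamma_{S_i}(\sigma x)$ is even, has degree at most $2^{m+1}K$ and takes values in $[0,1]$. It vanishes at each $z_l$ with $l\ne i$, and so does its gradient. Also $P_i(z_i)\ge\lambda_n^{2^m}$ and $\|\nabla P_i\|\le CN$. Consider
$$w_i(x)=P_i(x)\Big(b_0+\sum_{s=1}^mb_s(\cos x_s-\cos z_{i,s})\Big).$$
Then
$$w_i(z_i)=b_0P_i(z_i),\qquad\partial_sw_i(z_i)=b_0\,\partial_sP_i(z_i)-b_sP_i(z_i)\sin z_{i,s}.$$
The prescribed data at $z_i$ are therefore matched with coefficients bounded by $CNn^2\lambda_n^{-2^{m+1}}$. The polynomial $w=\sum_iw_i$ has the required properties. ∎

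We now construct the cutoffs. For $A\ge1$ put
$$[g]_A=\sup_\alpha\frac{\|\partial^\alpha g\|_\infty}{A^{|\alpha|}\,W_{\max(|\alpha|-1,0)}} .$$
If this norm is finite, both $g$ and $\nabla g$ are of class $\mathcal C^a$. Let $V_n^1$ be the unit ball of $V_n$ for the supremum norm.

**Lemma 5.** *Assume that (3) fails, and fix $C_0$. There are an infinite set $\mathcal N\subset\mathbb N$ and $A\ge1$ with the following property. For each $\rho\in(0,1)$ there are $\kappa>0$ and smooth even functions $\chi_n$ such that, as $n\to\infty$ in $\mathcal N$:*

1. *$\Lambda\chi_n\to1$;*
2. *eventually $|\chi_n(x)|+\|\nabla\chi_n(x)\|\le e^{-3\kappa N}$ for all $\|x\|\ge\rho$;*
3. *$\beta_n^{1/2}\big([\chi_n]_A+e^{-\kappa N}\sup_{w\in V_n^1}[w]_A\big)\to0$.*

*Proof.* There is an infinite set $\mathcal N$ along which one of the following holds.

* (I) $\ell_n\ge\varepsilon N$ for some fixed $\varepsilon>0$.
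* (II) $\ell_n=o(N)$ and $\sum_{\ell_n<k\le N}1/a_k\to0$.

In case (II) we have $\mu_k\to\infty$, since otherwise the sum would tend to infinity.

Let
$$\Theta(t)=\sup_{k\geq0}\frac{t^k}{W_k}=\prod_{k\geq1}\max(1,t/a_k).$$
Then $\Theta(t)\le e^t$. If $\mu_k\to\infty$, then $W_k\ge c_\lambda\lambda^kk!$ for every $\lambda$, and so $\log\Theta(t)=o(t)$. Bernstein's inequality gives
$$[w]_A\le C_0N\,\Theta(C_0N/A)\qquad\text{for }w\in V_n^1.\tag{9}$$

Put $\delta=\rho/(8\sqrt m)$, and let $G_n$ be the centred Gaussian density with covariance $I/N$. Define
$$\chi_n=\mathbb 1_{[-3\delta,3\delta]^m}*\nu_n*G_n ,$$
where $\nu_n$ is a probability measure on $[-2\delta,2\delta]^m$, symmetric in each coordinate, to be chosen below. The convolution of the first two factors takes values in $[0,1]$, equals one on $\mathcal B(0,\delta)$ and vanishes outside $\mathcal B(0,5\rho/8)$. For $|\alpha|\le2$ and large $n$, we have $\int_{\|x\|>\delta}|\partial^\alpha G_n|\le e^{-cN}$, with $c$ depending on $\delta$. This gives properties 1 and 2 with $\kappa=c/4$.

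The Cauchy–Schwarz inequality and the norms of the Hermite polynomials give
$$\|\partial^\alpha G_n\|_{L^1}\le(N^kk!)^{1/2},\qquad k=|\alpha|.\tag{10}$$

*Case (I).* Let $\nu_n$ be the unit mass at $0$. For $k\geq1$,
$$(N^kk!)^{1/2}\le(A/2)^k\,k!\,e^{2N/A^2}\le A^k(k-1)!\,e^{2N/A^2},$$
so $[\chi_n]_A\le e^{2N/A^2}$. Since $\beta_n^{1/2}\le e^{-\varepsilon N/2}$, this bound and (9) give property 3 for a large $A$ that depends only on $\varepsilon$ and $C_0$.

*Case (II).* Take $A=1$ and $J=\lfloor N\rfloor$. Put $b_0=2/\delta$ and $b_k=\max(a_k,2\ell_n/\delta)$ for $1\le k\le J$. Let $\nu_n$ be the convolution of the uniform laws on the cubes $[-1/b_k,1/b_k]^m$, $0\le k\le J$. It has the required support for large $n$, because $\sum_k1/b_k\le\delta+o(1)$.

A first partial derivative of the $k$-th factor is a measure of total variation $b_k$. To bound $\partial^\alpha\chi_n$, place one derivative on each factor in order, and any remaining derivatives on $G_n$. By (10), if $i$ derivatives remain they contribute at most
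$$\prod_{l=1}^i(Nl)^{1/2}\le\prod_{l=1}^i(J+l)\le a_{J+1}\cdots a_{J+i}.$$
Hence $\|\partial^\alpha\chi_n\|_\infty\le b_0\,\Theta(2\ell_n/\delta)\,W_{|\alpha|-1}$ for $|\alpha|\ge1$, and $[\chi_n]_1\le e^{o(\ell_n)}$. The bound in (9) is $e^{o(N)}$. As $\beta_n^{1/2}=e^{-\ell_n/2}$, property 3 follows. ∎

**Proof of Theorem 2.**

*The directions.* Let $\rho_j=2^{-j}$, and let $\omega_j:\mathbb R^m\to[0,1]$ be smooth and positive exactly where $\|x\|>\rho_j$. Let $U_1,U_2,\dots$ be iid on $S^m$, with density proportional to
$$u_{m+1}^2\,\omega(x),\qquad\omega=\sum_{j\geq1}\varepsilon_j\omega_j .$$
Here $\varepsilon_1=1$, and the other $\varepsilon_j\in(0,2^{1-j}]$ will be chosen later. Denote by $z_i\in\mathbb R^m$ the first $m$ coordinates of $U_i$. Their density is proportional to $(1-\|x\|^2)^{1/2}\omega(x)$ on the unit ball, and $\omega_1\le\omega\le2$. So Lemma 4 applies with a constant $B$ that does not depend on the $\varepsilon_j$. This fixes $C_0$ and $\eta_n$, and Lemma 5 then fixes $\mathcal N$ and $A$.

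*The sample sizes.* For each $j$, apply Lemma 5 with $\rho=\rho_j$, which gives $\kappa=\kappa_j$. Choose $n=n_j\in\mathcal N$, larger than $n_{j-1}$, so large that the following hold.

* Property 2 is satisfied, $\Lambda\chi_n\ge1/2$ and $N^{4/5}\le\kappa N$.
* The quantity in property 3 is at most $2^{-j}\varepsilon_0/(A^4W_3)$, with $\varepsilon_0$ as in Lemma 1.
* Each of $\eta_n$, $\beta_n^{1/6}$, $e^{-\kappa N}\dim V_n$ and $e^{-\kappa N}(1+C_0^2N^2)$ is at most $2^{-j}$.

Write $\chi^{(j)}$ for the resulting cutoff and $N_j=n_j^{1/m}$. Now take $0<\varepsilon_{j+1}\le2^{-j}/n_j$, decreasing fast enough for $\omega$ to be smooth. On $\mathcal B(0,\rho_j)$ only the $\omega_i$ with $i>j$ can be non-zero. Therefore
$$\mathbb P\big(\|z_i\|\le\rho_j\text{ for some }i\le n_j\big)\le Cn_j\sum_{i>j}\varepsilon_i\le C2^{-j}.\tag{11}$$

*The random manifold.* Let $t_j$ be uniform on $[0,1]$ and $Z_j$ uniform on $V_{n_j}^1$, all independent of each other and of the $U_i$. Put
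$$g=\sum_{j\geq1}g_j,\qquad g_j=\beta_{n_j}^{1/2}\big(t_j\chi^{(j)}+e^{-\kappa_jN_j}Z_j\big).$$
The function $g$ is even and $[g]_A\le\varepsilon_0/(A^4W_3)$. By Lemma 1, $M=\partial\Omega_g$ has reach $r_0=1+\Lambda g$.

On $S^m$, the gradient $\nabla H_g(u)$ is a polynomial function of $u$, $g(x)$ and $\nabla g(x)$. So it is an embedding of class $\mathcal C^a$, and $M\in\mathcal M^a$ by the inverse function theorem. Let $X_i=\nabla H_g(U_i)$. Given $g$, these points are iid with a smooth density on $M$ that is positive almost everywhere. Their law belongs to $\mathcal P^a$.

*The sample of size $n_j$ says little about $t_j$.* Fix $j$ and drop it from $n_j$, $N_j$, $\kappa_j$, $t_j$, $Z_j$ and $\chi^{(j)}$. By (11), property 2 and Lemma 4, outside an event of probability $C2^{-j}$ that depends only on $U_1,\dots,U_n$, there is $w\in V_n$ with
$$w(z_i)=\chi(z_i),\quad\nabla w(z_i)=\nabla\chi(z_i)\quad(i\le n),\qquad\|w\|_\infty\le e^{-2\kappa N}.$$
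Condition on such $U_1,\dots,U_n$ and on all the $g_i$ with $i\ne j$, and fix $w$.

The sample is determined by the values and gradients of $g_j$ at the $z_i$. These coincide with those of $\beta_n^{1/2}e^{-\kappa N}Y$, where
$$Y=Z+t\,e^{\kappa N}w .$$
Thus $\hat r_n$ is a function of $Y$. Given $t$, the variable $Y$ is uniform on a translate of $V_n^1$ by a vector of norm at most $e^{-\kappa N}$. This translate contains $(1-e^{-\kappa N})V_n^1$. So the conditional law of $Y$ is within $e^{-\kappa N}\dim V_n\le2^{-j}$ of the law of $Z$ in total variation.

On the other hand,
$$r_0=r'+\beta_n^{1/2}\big(t\,\Lambda\chi+e^{-\kappa N}\Lambda Z\big),$$
where $r'$ is fixed by the conditioning. Bernstein's inequality gives $|\Lambda Z|\le1+C_0^2N^2$. Hence $|\hat r_n-r_0|\le\beta_n^{2/3}$ implies
$$\Big|\frac{\hat r_n-r'}{\beta_n^{1/2}\Lambda\chi}-t\Big|\le2\big(\beta_n^{1/6}+2^{-j}\big)\le4\cdot2^{-j}.$$
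By Lemma 2(a), this has conditional probability at most $9\cdot2^{-j}$. Altogether,
$$\mathbb P\big(|\hat r_{n_j}-r_0|\le\beta_{n_j}^{2/3}\big)\le C2^{-j},$$
with $C$ independent of $j$. Lemma 2(b) completes the proof. ∎
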